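# Asynchronous Model Averaging: A Mixing-Time Bound for Consensus under Arbitrary Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized learning, each client repeatedly averages its model with stale copies of its neighbors' models. This procedure has been known since the 1980s to reach agreement under arbitrary bounded delays. However, unless the weights are tuned to the delays, the available bounds on the time to agreement grow exponentially with the number of clients.

We show that the exponential growth is an artifact for every fixed reversible weight matrix, including every symmetric one. Bounded delays multiply the delay-free mixing time by a factor that does not depend on the network. On directed networks the growth is real: delays in $\{0,1\}$ already make a doubly stochastic ring exponentially slow.

The analysis weighs martingale variance against a quantity from asynchronous federated learning: the *spread* $s$ of the delays. For step size $\gamma\le1/2$, maximum delay $\tau$ and clients that update at every step, the worst-case slowdown on reversible networks has exponent $\Theta(\gamma\tau\min\{1,\gamma s\})$.

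**Index Terms:** Consensus, Asynchronous Algorithms, Client Drift, Delay Spread, Mixing Time.

## I. Introduction

Distributed averaging lets clients reach a common model without a server. In the agreement algorithm of Tsitsiklis, Bertsekas and Athans [2], [3, Ch. 7], a client replaces its value by a weighted mean of that value and the possibly outdated values of its neighbors. On a connected network with positive self-weights, agreement is reached whenever delays and idle periods are bounded. The clients need not know these bounds.

Without delays, the speed of the algorithm is well understood. For fixed weights it is given by the mixing time of a Markov chain. Polynomial bounds also hold for time-varying doubly stochastic weights [4].

With time-varying delays, the standard estimates [3], [5], [6] multiply the weights along one path through the network. The resulting bounds are exponential in the number of clients, or at best in the diameter. Asynchronous optimization methods inherit constants of this kind [7]. Better bounds are available for constant delays [8], and for schemes whose step size is reduced according to the delays [3, Ch. 7], [9].

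To our knowledge, the basic question has remained open: *for fixed weights and arbitrary bounded delays, is the convergence time polynomial in the size of the network whenever the delay-free time is?*

### A. Motivation

Forootani and Iervolino [1] study a federated server that averages models trained from stale starting points. They control client drift through the linear growth of the variance of a martingale, a tool taken from [10]. They also divide the learning rate by $1+\alpha(\max_c\tau_c-\min_c\tau_c)$, so that it responds to the spread of the delays. They do not consider networks or consensus times.

We take the spread from [1] and study its effect on the time axis. Trace a client's value backwards through the averaging steps. The age of the traced information has a martingale part, caused by the self-weight, and a part controlled by the scheduler. Along two traces with the same route, the common latency cancels, and the scheduler can change the age difference by at most the spread per hop. The martingale variance can therefore bring the two ages together.

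The traces must also be brought to the same client. Coppersmith, Tetali and Winkler [11] used a potential built from hitting times to show that two random walks on a graph meet in polynomial time, even if an adversary decides which one moves. We use an analogous potential for distributions, which yields the mixing time in place of the hitting time.

### B. Contributions

(i) For every reversible network, the convergence time is at most a network-independent multiple of the mixing time. Delays may be adversarial and link-dependent, messages may arrive out of order, and clients may idle.

(ii) We determine, up to a constant factor, the worst-case exponent of that multiple in terms of the step size, the maximum delay and the spread.

(iii) We show that reversibility cannot be replaced by double stochasticity.

(iv) We give spread-aware step sizes that remove the exponential factors, on directed networks as well. They are sharp in the worst case up to logarithmic factors.

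Sections II and III give the assumptions and the model. Section IV aligns the ages of two traces, and Section V proves the upper bounds. Section VI proves the lower bounds, and Section VII concludes.

## II. Preliminaries and Main Assumptions

**Notation.** There are $n\ge2$ clients, a stochastic weight matrix $W$ and a step size $\gamma\in(0,1)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. A geometric variable $G$ satisfies $\Pr(G=k)=\gamma(1-\gamma)^{k-1}$ for $k\ge1$, so $\mathbb EG=1/\gamma$.

**Key mathematical concepts.**

- *Mixing time.* For a stochastic matrix $A$ with stationary law $\pi$,
$$t_{\rm mix}(A)=\min\{k\ge1:\ \max_i\|A^k(i,\cdot)-\pi\|_{TV}\le 1/8\}.$$
- *Reversibility.* $W$ is reversible if $\pi_iW_{ij}=\pi_jW_{ji}$. It is then self-adjoint for $\langle f,g\rangle=\sum_i\pi_if_ig_i$, and $(aW)/\pi=W(a/\pi)$ for every measure $a$.
- *Energy.* For irreducible reversible $W$ and $\eta$ of $\pi$-mean zero, put $\mathcal E(\eta)=\langle\eta,(I-W)^{-1}\eta\rangle\ge0$. Expanding the quadratic form and using $I-W\preceq2I$ gives, for every $\phi$,
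$$\mathcal E(\eta)-\mathcal E\big(\eta-(I-W)\phi\big)\ge2\langle\eta,\phi\rangle-2\langle\phi,\phi\rangle.\tag{1}$$

### A. Assumptions

**Assumption 1 (Connectivity).** $W$ is irreducible, with stationary law $\pi$.

**Assumption 2 (Bounded staleness).** The delays are integers with $0\le\tau_{\min}\le\tau_{ij}(t)\le\tau$.

**Assumption 3 (Participation).** Every client is active at least once in any $B$ consecutive steps.

We write
$$s=\tau-\tau_{\min},\qquad \theta=\min\{1,\gamma s\},\qquad \ell=\tau+\frac B\gamma,\qquad \rho=\frac{\ell}{\tau_{\min}+1/\gamma}\ge1 .$$

## III. Problem Formulation

Initial values $x_i(t)\in\mathbb R$ are given for $-\tau\le t\le0$. At time $t\ge0$ an idle client keeps its value, and an active client sets
$$x_i(t+1)=(1-\gamma)x_i(t)+\gamma\sum_jW_{ij}\,x_j\big(t-\tau_{ij}(t)\big).\tag{2}$$
Every stochastic matrix with positive diagonal has the form $(1-\gamma)I+\gamma W$. Hence the case $\tau_{\min}=0$ contains the classical agreement algorithm with fixed weights. Vector-valued models are treated one linear functional at a time.

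The *client drift* $\Delta(t)$ is the difference between the largest and the smallest of the values $x_i(u)$, over all $i$ and $t-\tau\le u\le t$. It is nonincreasing.

The *convergence time* $T$ is the least integer such that $\Delta(T)\le\Delta(0)/2$ for all initial values and all admissible schedules of delays and activations. A shifted schedule is again admissible, so
$$\Delta(t)\le2^{-\lfloor t/T\rfloor}\Delta(0).$$
Since this holds for every schedule, it also covers schedules chosen adaptively.

## IV. Theoretical Requisites for the Convergence Analysis

Fix a schedule and an integer horizon $R$. Normalize the initial values to lie in $[0,1]$ with $\Delta(0)=1$, and put
$$h(v,r)=x_v(R-r)\in[0,1],\qquad 0\le r\le R+\tau .$$
We call $v$ the *site* and $r$ the *clock* of the state $(v,r)$.

For $r<R$, the state $(v,r)$ is active if $v$ is active at time $R-r-1$, and we put $d_{vj}(r)=\tau_{vj}(R-r-1)$. For $r\ge R$, declare all states active and put $d_{vj}(r)=\tau$.

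The *trace* is the following random walk. From an active state $(v,r)$ it *hops* to $(j,r+1+d_{vj}(r))$ with probability $\gamma W_{vj}$. In all other cases it moves to $(v,r+1)$. Let $Z_r$ be its first state with clock at least $r$.

**Lemma 1.** The process $h(Z_r)$, $0\le r\le R$, is a martingale. If the initial clock is at most $\tau$, the clock of $Z_r$ lies in $[r,r+\tau]$. Moreover, $\Delta(R)$ is the maximum of $h(z)-h(z')$ over states $z,z'$ with clocks in $[0,\tau]$.

*Proof.* By (2), at each state with clock below $R$, the value of $h$ equals its expectation after one move. A move raises the clock by at most $\tau+1$. The last claim restates the definition of $\Delta(R)$. ∎

The trace can be built from a Markov chain $X_0,X_1,\dots$ with matrix $W$ and an independent sequence of i.i.d. geometric variables $G_1,G_2,\dots$. Hop $k$ goes to site $X_k$. It departs from the $G_k$-th active state visited after hop $k-1$, or from the start if $k=1$. Thus the schedule affects the clock but not the sequence of sites.

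The next lemma compares two states at the same site.

**Lemma 2.** Let $0\le c-c'\le D$.

(a) If $c\le R$, then $|h(v,c)-h(v,c')|\le1-(1-\gamma)^D$.

(b) If $B=1$, $\gamma\le1/2$ and $c+3200\,\ell(1+\gamma^2D^2)\le R$, then
$$|h(v,c)-h(v,c')|\le1-e^{-4-92\gamma D\theta}.$$

*Proof.* (a) The trace from $(v,c')$ reaches $(v,c)$ without hopping with probability at least $(1-\gamma)^D$. Since $h\in[0,1]$, the martingale property gives the claim.

(b) The case $D=0$ is trivial. If $\gamma s>1/4$, use (a) and $(1-\gamma)^D\ge e^{-2\gamma D}\ge e^{-8\gamma D\theta}$. So assume $D>0$ and $\theta=\gamma s\le1/4$.

We couple the two traces in rounds, using independent geometric variables $G_k,G_k'$. Before round $k$ the traces share a site, and their clocks differ by $U_{k-1}\ge0$. The trace with the larger clock uses the waiting time $G_k$, and the other uses $G_k'$.

- If $G_k'>U_{k-1}$, the second trace reaches the state at which the first began the round, and copies it from then on. We say that they *merge*.
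- Otherwise both hop, to a common site drawn from $W$.

By memorylessness, each trace has the correct law.

In a round without merging, the departure clocks differ by $U_{k-1}+G_k-G_k'\ge1$. The two delays differ by at most $s$, so $U_k\le U_{k-1}+G_k-G_k'+s$. If there is no merging in the first $k$ rounds, it follows that
$$1\le D+ks-\sum_{l=1}^k(G_l'-G_l).\tag{3}$$
In each such round the larger clock grows by at most $G_l+\tau$.

Put
$$b=\min\big\{\lceil16\gamma^2D^2\rceil,\ \lfloor(4\gamma s)^{-2}\rfloor\big\}\ge1,\qquad m=\lceil4\gamma D/\sqrt b\,\rceil ,$$
where the second entry of the minimum is infinite if $s=0$. If the first entry is the minimum, then $m=1$. Otherwise $b\ge\frac12(4\gamma s)^{-2}$. In both cases
$$m\le1+23\gamma^2sD,\qquad bs\le\frac{\sqrt b}{4\gamma},\qquad mb\le b+4\gamma D\sqrt b\le32(1+\gamma^2D^2).$$

Split the first $mb$ indices into $m$ blocks of length $b$. Call a block *good* if, on it,
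$$\sum(G_l'-G_l)\ge\frac{\sqrt b}{2\gamma}\qquad\text{and}\qquad\sum G_l\le\frac{100b}{\gamma}.$$
By (A1) in the Appendix and Markov's inequality, a block is good with probability at least $0.045-0.01>e^{-4}$.

If all blocks are good, the right side of (3) at $k=mb$ is at most $D-m\sqrt b/(4\gamma)\le0$. So the traces merge, at a clock at most $c+100mb\,\ell\le R$. They therefore have the same $Z_R$ with probability at least $e^{-4m}\ge e^{-4-92\gamma D\theta}$, and Lemma 1 completes the proof. ∎

**Remark 1.** The latency $\tau_{\min}$ does not accumulate in (3). In $k$ hops the martingale fluctuates by about $\sqrt k/\gamma$, while the scheduler contributes at most $ks$.

## V. Convergence Analysis of Asynchronous Averaging

### A. Finding the recursion on reversible networks

In this subsection $W$ is reversible and $K=t_{\rm mix}((I+W)/2)$. Fix two states $z,z'$ with clocks in $[0,\tau]$. For a measure $\mu$ on states, $\bar\mu$ denotes its marginal on sites.

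We first select half of the mass of each trace, in such a way that the difference has small energy.

**Lemma 3.** Let $r_0=\lceil3K\ell\rceil$. There are measures $\mu,\mu'$ of equal mass at least $1/2$, dominated by the laws of $Z_{r_0}$ started from $z$ and $z'$ respectively, such that
$$\mathcal E\big((\bar\mu-\bar\mu')/\pi\big)\le18K\rho .$$

*Proof.* Let $N\sim\mathrm{Bin}(K,1/2)$ be independent of the trace. Let $\omega,\omega'$ be the laws of $X_N$ for the two starting states. Each is within $1/8$ of $\pi$ in total variation, so $\zeta=\min\{\omega,\omega',\pi\}$ has mass at least $3/4$.

The event $\mathcal G=\{G_1+\dots+G_K\le3K/\gamma\}$ has probability at least $2/3$. On $\mathcal G$, hop $K$ lands at a clock at most
$$\tau+3KB/\gamma+K\tau\le3K\ell .\tag{4}$$

For the trace from $z$, toss a coin with success probability $\zeta(X_N)/\omega(X_N)$. Let $\mathcal K$ be the event that the coin succeeds and $\mathcal G$ holds. Define
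$$\mu=\Pr(\mathcal K,\ Z_{r_0}\in\cdot\,),$$
and define $\mu'$ in the same way. Both have mass $\Pr(\mathcal G)\sum_v\zeta(v)\ge1/2$.

Let $H$ count the hops that depart at clocks below $r_0$. The site of $Z_{r_0}$ is $X_H$, and $N\le H$ on $\mathcal K$ by (4). Put
$$g(v)=\sum_{k\ge0}\Pr(\mathcal K,\ N\le k<H,\ X_k=v).$$
The event $\mathcal K\cap\{N\le k<H\}$ is determined by the waiting times, $N$, the coin and $X_0,\dots,X_k$. Given these, on this event, $X_{k+1}$ has law $W(X_k,\cdot)$. Telescoping from hop $N$ to hop $H$ therefore gives
$$\bar\mu=\Pr(\mathcal G)\,\zeta+gW-g.\tag{5}$$

To bound $g$, note that
$$H\le H^*:=\#\{k\ge1:\ G_1+\dots+G_k+(k-1)\tau_{\min}\le r_0\}.$$
We have $\mathbb EH^*\le\gamma r_0$ and $H^*\le1+r_0/(1+\tau_{\min})$. Since $r_0\le4K\ell$,
$$\mathbb EH^*\le1+\frac{2r_0}{\tau_{\min}+1/\gamma}\le9K\rho .$$
The variable $H^*$ depends only on the waiting times, and $\zeta W^j\le\pi$ for all $j$. Hence
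$$0\le g\le\sum_{j\ge0}\Pr(H^*>j)\,\zeta W^j\le9K\rho\,\pi .$$

The same holds for the measure $g'$ of the second trace, so $f=(g-g')/\pi$ satisfies $\|f\|_\infty\le9K\rho$. By (5) and reversibility, $\eta=(\bar\mu-\bar\mu')/\pi$ equals $-(I-W)f$. Therefore $\mathcal E(\eta)=-\langle\eta,f\rangle\le2\|f\|_\infty$. ∎

We next show that mass which avoids the other trace must spend energy, whatever the schedule. This gives the recursion for the drift.

**Lemma 4.** Let $R\ge R_1:=1300K\rho\ell/(1-\gamma)$ and $p\in(0,1]$. Suppose that $|h(v,c)-h(v,c')|\le1-p$ for all $v$ and all $c,c'\le R_1$ with $|c-c'|\le\tau$. Then
$$\Delta(R)\le(1-p/4)\,\Delta(0).$$

*Proof.* Start from the measures of Lemma 3. For $r=r_0,r_0+1,\dots$ perform two operations.

1. *Pairing.* At each site $v$, remove the mass $\min\{\bar\mu(v),\bar\mu'(v)\}$ from both measures, proportionally across clocks. Call the remainders $\mu_r,\mu_r'$, and call their common mass $m_r$.
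2. *Advancing.* Move both remainders by the transition from $Z_r$ to $Z_{r+1}$.

**One step.** Put $\eta_r=(\bar\mu_r-\bar\mu_r')/\pi$. Pairing does not change this difference. Let $a_r(v)\le\gamma\bar\mu_r(v)$ be the mass of $\mu_r$ that hops from $v$ at step $r$, and define $a_r'$ likewise. With $\phi_r=(a_r-a_r')/\pi$, reversibility gives
$$\eta_{r+1}=\eta_r-(I-W)\phi_r .$$
The measures $\bar\mu_r$ and $\bar\mu_r'$ have disjoint supports. Thus $\phi_r\eta_r\ge0$ and $|\phi_r|\le\gamma|\eta_r|$ at every site. By (1),
$$\mathcal E(\eta_r)-\mathcal E(\eta_{r+1})\ge2(1-\gamma)\sum_v\frac{\bar\mu_r(v)a_r(v)+\bar\mu_r'(v)a_r'(v)}{\pi_v}.\tag{6}$$

**One block.** Let $L=\tau+B\lceil1/\gamma\rceil\le2\ell$, and consider the steps $u\le r<u+L$. Let $e_r(v)$ be the part of $a_r(v)$ that makes its first hop of the block. Put $Q(v)=\sum_re_r(v)$.

Mass that makes its first hop from $v$ at step $r'\ge r$ is at site $v$ at step $r$. Hence
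$$\sum_r\bar\mu_r(v)a_r(v)\ge\sum_re_r(v)\sum_{r'\ge r}e_{r'}(v)\ge\tfrac12Q(v)^2 .$$

All clocks under $\mu_u$ are at most $u+\tau$. So mass that neither hops nor is removed passes at least $\lceil1/\gamma\rceil$ active states in the block. Its total is at most $(1-\gamma)^{1/\gamma}m_u\le m_u/2$. Therefore
$$\sum_vQ(v)\ge m_u/2-(m_u-m_{u+L}).$$
By the Cauchy–Schwarz inequality and $m_u\le1$,
$$\sum_v\frac{Q(v)^2}{\pi_v}\ge\Big(\sum_vQ(v)\Big)^2\ge\frac{m_u^2}4-(m_u-m_{u+L}).$$
The same estimates hold for $\mu'$. Summing (6) over the block gives
$$\mathcal E(\eta_u)-\mathcal E(\eta_{u+L})\ge2(1-\gamma)\Big(\frac{m_u^2}{4}-(m_u-m_{u+L})\Big).$$

**All blocks.** Run $J=\lceil640K\rho/(1-\gamma)\rceil$ consecutive blocks, and let $m=m_{r_0+JL}$. The masses $m_r$ are nonincreasing and the energy is nonnegative. Lemma 3 thus gives
$$18K\rho\ge2(1-\gamma)\big(Jm^2/4-1\big),$$
so $m\le1/4$. Mass at least $1/4$ has therefore been removed from each measure. All clocks involved are at most $r_0+JL+\tau\le R_1$.

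By Lemma 1, $h(z)$ is the integral of $h$ against a probability measure with three parts: the mass not selected in Lemma 3, the removed mass, and the final remainder. The same holds for $h(z')$.

The removed parts are matched in pairs of states with a common site and clocks at most $\tau$ apart. On these pairs $h$ differs by at most $1-p$, and on the rest it differs by at most $1$. Hence $h(z)-h(z')\le1-p/4$. Maximizing over $z,z'$ proves the lemma. ∎

### B. Convergence time

**Theorem 1.** Let Assumptions 1–3 hold.

(a) If $W$ is reversible and $K=t_{\rm mix}((I+W)/2)$, then for every $\gamma\in(0,1)$,
$$T\lesssim\gamma\,\ell^2\,(1-\gamma)^{-\tau-1}\,K .$$

(b) If in addition $B=1$ and $\gamma\le1/2$, then
$$T\lesssim\ell\,(K+\gamma^2\tau^2)\,e^{93\gamma\tau\theta}.$$

(c) Let $W$ be aperiodic but not necessarily reversible, and let $B=1$ and $\gamma\le1/2$. With $K=t_{\rm mix}(W)$ and $D=\tau+sK$,
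$$T\lesssim\ell\,(K+\gamma^2D^2)\,e^{92\gamma D\theta}.$$

*Proof.* If $\Delta(R)\le(1-p/4)\Delta(0)$ for all schedules and initial values, then iterating gives $T\le4R/p$.

(a) Apply Lemmas 4 and 2(a) with $R=\lceil R_1\rceil$ and $p=(1-\gamma)^\tau$, and use $\rho\le\gamma\ell$.

(b) Apply Lemmas 4 and 2(b) with $R=\lceil R_1+3200\ell(1+\gamma^2\tau^2)\rceil$ and $p=e^{-4-92\gamma\tau\theta}$. Then use $\rho\le1+\gamma s\le2e^{\gamma\tau\theta}$.

(c) Take two starting states with clocks in $[0,\tau]$. Couple their site sequences so that $X_K=X_K'$ with probability at least $3/4$. Give both traces the same waiting times, independent of the sites.

By (4), with probability at least $\frac34\cdot\frac23=\frac12$, hop $K$ brings both traces to the same site at clocks at most $3K\ell$. These clocks differ by at most $\tau+sK=D$.

Take $R=\lceil3K\ell+3200\ell(1+\gamma^2D^2)\rceil$. Stop each trace after hop $K$ or at $Z_R$, whichever comes first. Optional stopping and Lemma 2(b) give $\Delta(R)\le1-\frac12e^{-4-92\gamma D\theta}$. ∎

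**Remark 2.** Take $\gamma=1/2$ and $\tau_{\min}=0$. The schedule without delays or idling is admissible, and applying it to indicator vectors gives $K\le3T$. Thus, on every reversible network,
$$K/3\le T\lesssim2^\tau(\tau+B)^2K .$$
For fixed $\tau$ and $B$, the convergence time is $\Theta(n^2)$ on the undirected ring and $\Theta(\log n)$ on bounded-degree expanders.

**Corollary 1 (Spread-aware step sizes).** Let $B=1$. The bound $T\lesssim\ell(K+\gamma^2\tau^2)$ holds

- in the setting of Theorem 1(b), if $\gamma\le1/(2+\sqrt{s\tau})$;
- in the setting of Theorem 1(c), if $\gamma\le1/(2+\sqrt{s\tau}+s\sqrt K)$.

*Proof.* In the first case $\gamma\tau\theta\le\gamma^2s\tau\le1$. In the second, $\gamma D\theta\le\gamma^2(s\tau+s^2K)\le1$ and $\gamma^2D^2\le2\gamma^2\tau^2+2K$. ∎

When $\tau_{\min}=0$, both thresholds have the form $\gamma\asymp1/(1+\alpha s)$ used in [1]. Here $\alpha=1$ for reversible networks and $\alpha=\sqrt K$ for general ones.

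**Corollary 2 (Drift during training).** Suppose that terms $-\lambda q_i(t)$ with $\lambda>0$ and $|q_i(t)|\le M$, such as bounded stochastic gradient steps, are added to the updates. Then
$$\Delta(t)\le2^{-\lfloor t/T\rfloor}\Delta(0)+4\lambda MT.$$

*Proof.* Fix the realized schedule and the realized $q_i(t)$. The recursion is linear and $\Delta$ is a seminorm. Each step injects drift at most $2\lambda M$, which halves every $T$ steps. Finally, $\sum_{u\ge0}2^{-\lfloor u/T\rfloor}=2T$. ∎

## VI. Case Study: Worst-Case Delays on a Ring

Let $n$ be even, and let $W_{v,v+1}=1$ on $\mathbb Z_n$. This matrix is doubly stochastic, and for $n=2$ it is symmetric.

**Theorem 2.** For this ring, with $B=1$, $\gamma\le1/2$ and $s\ge1$,
$$T\ge\ell\Big(\tfrac1{44}\,e^{\,n\gamma\ell\theta/64}-3n\Big).$$

*Proof.* The schedule holds the trace to a fixed timetable by giving it a short delay when it is late and a long delay when it is early. We may assume $T<\infty$. Put
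$$\sigma=\min\{s,\lfloor1/\gamma\rfloor\},\qquad P=\ell-\sigma/2,\qquad w=nP/8,\qquad\kappa=\gamma^2\sigma/2 .$$
Then $P\ge\max\{2,\ell/2\}$, $\kappa\le\gamma/2$ and $\kappa w\ge n\gamma\ell\theta/64$.

Since $P\ge2$, there is an integer $R\in[T,T+2P]$ such that the fractional part of $R/P$ lies in $[1/4,3/4]$. Give a hop from $(v,r)$ the delay $\tau-\sigma$ if
$$(r-Pv)\bmod(nP/2)\in[0,nP/4),$$
and the delay $\tau$ otherwise. We use this rule at all clocks, since its values at $r\ge R$ do not affect $Z_R$. The rule is invariant under rotation by $n/2$.

**The trace keeps to the timetable.** Start from $(0,0)$, and write $kP+Y_k$ for the departure clock of hop $k+1$. Put $\xi_k=G_{k+1}-1/\gamma$. Then $Y_0=\xi_0+1/\gamma-1\ge0$. As long as $|Y_{k-1}|<w$,
$$Y_k=Y_{k-1}+\xi_k+\begin{cases}-\sigma/2,&Y_{k-1}\ge0,\\ +\sigma/2,&Y_{k-1}<0.\end{cases}$$

Suppose that $k$ is the first index with $|Y_k|\ge w$. Let $j$ be the least index such that $Y_j,\dots,Y_k$ are all nonnegative or all negative. With the corresponding sign, $\pm Y_j\le\pm\xi_j+1/\gamma$, and therefore
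$$\sum_{l=j}^k(\pm\xi_l-\sigma/2)\ge w-2/\gamma .$$
By (A2), $\mathbb Ee^{\kappa(\pm\xi_l-\sigma/2)}\le1$. For fixed $j$ and sign, the maximal inequality for nonnegative supermartingales shows that such a $k$ exists with probability at most $e^{1-\kappa w}$.

Let $k_0=\lceil R/P+n/8\rceil$. A union bound shows that $|Y_k|<w$ for all $k\le k_0$, except with probability
$$\varepsilon\le2(k_0+1)e^{1-\kappa w}.\tag{7}$$

**The drift persists.** Outside the exceptional event, the number $H$ of hops departing before clock $R$ is at most $k_0$ and satisfies
$$R/P-n/8<H<R/P+1+n/8 .$$
This interval contains at most $n/2$ integers. For $n\ge4$ this follows from its length, and for $n=2$ from the choice of $R$. So, with probability at least $1-\varepsilon$, the site of $Z_R$ lies in a fixed arc $A$ of $n/2$ clients.

Give the clients in $A$ the constant initial value $1$, and the others $0$. Then $x_0(R)\ge1-\varepsilon$. Rotation by $n/2$ maps $A$ to its complement, so $x_{n/2}(R)\le\varepsilon$. Since $R\ge T$, we must have $\varepsilon\ge1/4$. Now (7) gives
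$$\frac{e^{\kappa w}}{22}\le k_0+1\le\frac TP+4+\frac n8 .$$
The claim follows from $\ell/2\le P\le\ell$. ∎

### A. Two clients

For $n=2$ the network is reversible, and Theorem 2 gives
$$T\ge\ell\big(e^{\gamma\tau\theta/32}/44-6\big).$$
So the exponent in Theorem 1(b) is optimal up to a constant factor.

If $\gamma=\beta/\sqrt{s\tau}$ with $\beta\ge1$, then $\gamma\tau\theta\ge\beta$. Exceeding the first threshold of Corollary 1 by a factor $\beta$ therefore costs time exponential in $\beta$. In particular, a step size depending on the spread alone cannot keep $T$ polynomial when $s\ge1$ is fixed and the latency grows.

### B. Many clients

With $\gamma=1/2$ and delays in $\{0,1\}$, Theorem 2 gives $T\ge e^{\Omega(n)}$, whereas the delay-free time is $\Theta(n^2)$. Hence Theorem 1(a) fails for doubly stochastic weights.

Now let $\tau_{\min}=0$ and $\gamma\le1/4$. The ring is then also an instance of Theorem 1(c), with matrix $(I+W)/2$, step size $2\gamma$, zero self-delays and $K\asymp n^2$. The second threshold of Corollary 1 is of order $1/(ns)$. For $\gamma=\beta/(ns)$ with $\beta\le n$, Theorem 2 gives
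$$T\ge\ell\big(e^{\beta/64}/44-3n\big).$$
Thus the factor $\sqrt K$ in that threshold is necessary for polynomial time, up to a logarithm.

## VII. Conclusion

For fixed reversible weights, bounded asynchrony increases the time to agreement by at most a network-independent factor, with no tuning of the weights. For doubly stochastic directed weights, a single step of delay uncertainty can make that time exponential in the number of clients. In both cases the exponential factors come from the competition between martingale variance and delay spread, and a spread-aware step size removes them.

The results concern agreement on a common value, which under delays need not be the average of the initial values. Time-varying weight matrices are not covered, and the constants are not optimized. The network factor and the exponential delay factor in Theorem 1 are each necessary, but we have not determined whether their product can be replaced by a sum.

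## Appendix

Let $\gamma\le1/2$, and let $S=\sum_{l=1}^b(G_l'-G_l)$ for independent geometric variables. Then $S$ is symmetric and
$$\mathbb ES^2=2b(1-\gamma)/\gamma^2\ge b/\gamma^2.$$
The excess kurtosis of a geometric variable is $6+\gamma^2/(1-\gamma)\le6.5$, so
$$\mathbb ES^4\le\Big(3+\frac{6.5}{2b}\Big)(\mathbb ES^2)^2\le6.25\,(\mathbb ES^2)^2.$$
The Paley–Zygmund inequality gives $\Pr(S^2\ge\frac14\mathbb ES^2)\ge(3/4)^2/6.25=0.09$. By symmetry,
$$\Pr\big(S\ge\sqrt b/(2\gamma)\big)\ge0.045.\tag{A1}$$

For $|\kappa|\le\gamma/2$,
$$\mathbb Ee^{\kappa G}=\frac{\gamma}{e^{-\kappa}-1+\gamma}\le\frac1{1-\kappa/\gamma}.$$
Since $-u-\log(1-u)\le u^2$ for $|u|\le1/2$, it follows that
$$\mathbb Ee^{\kappa(G-1/\gamma)}\le e^{\kappa^2/\gamma^2}.\tag{A2}$$
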